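\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ty}[1]{\mathsf{#1}}

\begin{document}

\title{Lower Bounds on Policy Size for Atomic Action Decomposition in Stochastic Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic action decomposition schedules a stochastic processing network (SPN) one server at a time. Dai, Wu and Zhang proved that, with additive rewards, it loses no long-run average reward. We show that this guarantee does not extend from the value of a policy to its size.

First, we give SPNs with $K$ servers, a fixed topology and linear holding costs, in which a single ReLU network computes an optimal joint policy for every $K$. A step-independent atomic policy that reads the state counts through a fixed number $L$ of ReLU layers needs width $\Theta(K^{1/L})$ to come within a small additive constant of the optimum. This result is unconditional.

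Second, we give SPNs with polynomially many service types and optimal joint policies of polynomial circuit size. Suppose that exhaustive search is essentially optimal for circuit satisfiability, even non-uniformly. Then, for infinitely many $K$, every exactly optimal atomic policy, step-dependent or not, has size at least $A^{1-\varepsilon}$, where $A=2^{\Theta(K\log K)}$ is the number of joint actions. If one-way functions secure against circuits exist, then in a similar family all polynomial-size atomic policies earn at most a negligible fraction of the optimal reward.
\end{abstract}

\section{Introduction}

In the batched control of a stochastic processing network (SPN), a manager assigns many servers in each period, and the number of joint assignments can be exponential in the number $K$ of servers. Atomic action decomposition replaces one joint assignment by $K$ single-server decisions and updates the state after each of them. A \emph{step-dependent} atomic policy sees the updated state and the index of the decision. A \emph{step-independent} atomic policy sees only the updated state. Dai, Wu and Zhang \cite{DWZ} proved that both classes attain the optimal long-run average reward when rewards are additive over servers.

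Neither class remembers the state at the start of the period. This distinguishes atomic policies from auto-regressive policies, and it is the reason given in \cite{DWZ} that shallow feed-forward networks suffice for the Atomic-PPO algorithm. The optimality theorems, however, allow a policy to be an arbitrary function of the state. A natural strengthening would say that whenever an SPN has a small optimal joint policy, it also has a small optimal atomic policy. The corresponding statement for auto-regressive policies is immediate.

In this work, we show that the strengthening fails for atomic policies, and we quantify the failure. In the model of \cite{DWZ}, an idle server carries a \emph{label}, the type of its last service, and starting a new service erases that label. Suppose that each of two servers carries a label that says what the other should do. A joint policy reads both labels at once. An atomic policy, whichever server it assigns first, erases the instruction for the second. The instruction can still be recomputed from the rest of the state, so no value is lost. Recomputing it can nevertheless be much harder than reading it.

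Theorem \ref{thm:neural} realizes this obstruction in an open feed-forward SPN with 73 service types and a linear holding cost, whose server pools and arrival batches grow with $K$. An optimal joint policy and an optimal step-dependent atomic policy are computed by ReLU networks that do not depend on $K$. A step-independent ReLU policy on the state counts needs width $\Theta(K^{1/L})$ at each fixed depth $L$ to come within a small additive constant of the optimum. Moreover, no fixed architecture built from the usual operations suffices for large $K$, even if it is retrained for each $K$. Thus the two classes that \cite{DWZ} proves equal in value are separated in size.

Theorems \ref{thm:exact} and \ref{thm:approx} treat both classes and allow arbitrary Boolean circuits, in SPNs with $\poly(K)$ service types. Theorem \ref{thm:exact} expresses the size of an optimal atomic policy as a power of the number of joint actions. It identifies that power, up to any $\varepsilon>0$ and for infinitely many $K$, with the exponent of circuit satisfiability. \emph{If that exponent is one, an optimal atomic policy must be almost as large as the joint action space, although an optimal joint policy has polynomial size.} Theorem \ref{thm:approx} gives a superpolynomial bound for approximate optimality, assuming one-way functions.

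\subsection{Literature review}

Atomic decomposition was used for ride-hailing by Feng, Gluzman and Dai \cite{FGD}, and its optimality theory \cite{DWZ} is the closest work to ours. Other exact ways of sequentializing an action keep the original state together with the partial decision \cite{Bertsekas,MH,Ye}. They erase nothing, so our obstruction does not apply to them.

Optimal policies can be hard to compute or to represent. Papadimitriou and Tsitsiklis \cite{PT} proved that queueing network control is EXP-complete, and Liberatore \cite{Liberatore} studied the circuit size of policies for succinct MDPs. Dong et al.\ \cite{Dong} counted linear pieces to show that optimal policies and value functions can be more complex than the dynamics. Zhu, Huang and Russell \cite{ZHR} and Feng and Zhong \cite{FZ} gave circuit separations among models, policies and value functions. Ghugare et al.\ \cite{Ghugare} separated policies with different computational budgets. The policy lower bounds in this literature apply to the joint policy itself, so they do not measure a cost of decomposition. In our SPNs the model and an optimal stationary joint policy are both simple, and the lower bounds hold for every adaptive order of the servers. We know of no earlier size separation between joint and atomic policies.

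Our results are related in spirit to Montanari's observation that passing to a sufficient statistic can make estimation intractable \cite{Montanari}. We also borrow several tools. Counting linear pieces along a line follows Telgarsky \cite{Telgarsky}, and the use of o-minimality for neural networks follows Macintyre and Sontag \cite{MS}. The code in Section \ref{sec:exact} is the coset code of Ozarow and Wyner \cite{OW}, a form of secret sharing \cite{Shamir}. The second-preimage argument in Section \ref{sec:approx} comes from leakage-resilient cryptography \cite{ADW,KV}.

Section \ref{sec:model} gives the model and the measures of size. Section \ref{sec:main} states and proves the three theorems. Section \ref{sec:ppo} discusses Atomic-PPO, and Section \ref{sec:conclusion} concludes. The appendices contain the remaining constructions.

\section{Batched scheduling model}\label{sec:model}

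We use the model of \cite{DWZ}. An SPN has $K$ servers, $I$ item classes and $J$ service types. A service of type $j$ occupies one server. It uses either no item or one item of a class determined by $j$. On completion, that item leaves or moves to a class determined by $j$. Service durations are independent and bounded, with a law determined by the type. A service of duration one that starts in period $t$ releases its server and its item for period $t+1$. Exogenous arrivals are i.i.d.\ over periods and are rejected above a finite cap on the total item count. We say that an item arrives in period $t$ if it is first available in that period.

The \emph{label} of an idle server is the type that it last completed. A compatibility relation specifies which types may follow each label. The state is $s=(z,n)$, where $z_i$ counts the class $i$ items that are waiting or in service, $n_{j,\tau}$ counts the type $j$ services of age $\tau$, and $n_{j,\infty}$ counts the idle servers with label $j$.

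A \emph{schedule} $a=(a_{j'j})$ starts type $j$ on $a_{j'j}$ servers with label $j'$. It is feasible if it respects compatibility and uses only idle servers and waiting items. It produces a post-decision state $s^+$, in which the assigned servers have moved from the counts $n_{j',\infty}$ to the counts $n_{j,0}$. The reward is
\[
r(s,a)=\sum_{j',j}a_{j'j}\,r_j+r_H(s^+),\qquad r_H\le 0.
\]
In all our SPNs, $r_H$ is linear. A \emph{joint policy} maps states to schedules.

Each SPN comes with an initial state, from which we evaluate
\[
R(\pi)=\limsup_{H\to\infty}\frac1H\,\mathbb E_\pi\sum_{t=1}^H r(s^t,a^t),
\qquad R^*=\sup_\pi R(\pi).
\]
We do not impose the unichain assumption of \cite{DWZ}. That assumption fails as soon as the servers can all be idle with two different vectors of label counts, because the policy that never starts a service preserves each vector. In each of our SPNs we exhibit an optimal step-independent atomic policy, so the conclusions of both theorems of \cite{DWZ} hold.

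\subsection{Atomic policies and their size}

An \emph{atomic action} either passes or starts one service on one idle server. An atomic policy takes $K$ atomic actions per period, with fresh randomness at each step, and the counts are updated after each action. A step-dependent policy reads the current state and the step index $k\in[K]$. A step-independent policy reads only the current state.

A \emph{score policy} computes one real score per atomic action. It chooses among the feasible actions either by softmax or by argmax with a fixed tie-breaking order. It is a \emph{ReLU policy} if the scores are computed from $(z,n)$, and from $k$ in the step-dependent case, by a feed-forward ReLU network with arbitrary real weights. Any affine normalization of the input can be absorbed into the weights. A ReLU network for a joint policy outputs the numbers $a_{j'j}$.

The \emph{size} of a general policy is the size of a Boolean circuit that computes its action from random bits and from its input written in binary. An infeasible atomic action is treated as a pass. An atomic policy \emph{with $b$ bits of memory} may also carry a $b$-bit string from one atomic step to the next. The string is reset at the start of each period. The policies of \cite{DWZ} have $b=0$.

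\section{Lower bounds for atomic policies}\label{sec:main}

Our first result keeps the topology fixed and lets the number of servers grow.

\begin{theorem}\label{thm:neural}
There are a constant $\delta>0$ and SPNs with $K=132N+144$ servers, $N\ge1$, and $R^*=0$, that share the same 73 service types, 39 item classes, routing, compatibilities, service durations and linear holding cost, and have the following properties.
\begin{enumerate}
\item[(i)] One ReLU network computes an optimal joint policy for all $N$. One step-dependent ReLU policy is optimal for all $N$.
\item[(ii)] Every step-independent ReLU policy $\tilde\pi$ with hidden widths $W_1,\dots,W_L$ and $R(\tilde\pi)>-\delta$ satisfies $\prod_{l=1}^L(W_l+1)>N/24$.
\item[(iii)] For every $L\ge1$, some optimal step-independent ReLU policy has $L$ hidden layers of width $O(K^{1/L})$, with an absolute implied constant.
\item[(iv)] Fix any architecture that computes scores from the state and real parameters by finitely many arithmetic operations, comparisons, exponentials and logarithms. For all large $N$ and all parameter values, its step-independent policy has $R\le-\delta$.
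\end{enumerate}
\end{theorem}

By (ii) and (iii), the least width at a fixed depth $L$ is $\Theta(K^{1/L})$, and the least number of hidden units over all depths is $\Theta(\log K)$. Part (iv) covers tanh, sigmoid and attention layers.

Our second result refers to the complexity of satisfiability. For an integer $g\ge2$, let $\sigma_g$ be the infimum of the numbers $\sigma$ such that, for all large $m$, a circuit of size $2^{\sigma m}$ decides the satisfiability of circuits with $m$ inputs and at most $m^g$ gates. Let $\sigma^*=\sup_g\sigma_g$. Exhaustive search gives $\sigma^*\le1$. The hypothesis $\sigma^*=1$ is a non-uniform version of the strong exponential time hypothesis for general circuits (cf.\ \cite{AHVW}). The exponential time hypothesis for CNF formulas has recently been reported false; see \cite{Kundu} for an account. We do not use it, and we know of no result that gives $\sigma^*<1$.

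Let $A$ denote the largest number of feasible schedules in a reachable state.

\begin{theorem}\label{thm:exact}
For every $\varepsilon>0$ there are an integer $c$ and SPNs with $K=c,2c,3c,\dots$ servers, constructible in time $\poly(K)$, with linear holding costs, $R^*=1$ and $A=2^{\Theta(K\log K)}=J^{\Theta(K)}$, such that:
\begin{enumerate}
\item[(i)] Some optimal joint policy has size $\poly(K)$. So does some optimal atomic policy with at most $\log_2A$ bits of memory.
\item[(ii)] For all large $K$, some optimal step-independent atomic policy without memory has size at most $A^{\sigma^*+\varepsilon}$.
\item[(iii)] For infinitely many $K$, every optimal atomic policy has size at least $A^{\sigma^*-\varepsilon}$. This holds even for randomized step-dependent policies with $(\log_2A)/c$ bits of memory.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:exact} concerns exact optimality. The next theorem rules out approximation by policies of polynomial size.

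\begin{theorem}\label{thm:approx}
Suppose that there is a one-way function secure against polynomial-size circuits. Then there are SPNs as in the first sentence and part (i) of Theorem \ref{thm:exact}, with $c=12$, such that the following holds. Optimal step-independent atomic policies exist, but every family of atomic policies of size $\poly(K)$ has $R\le K^{-\omega(1)}$. This holds even for randomized step-dependent policies with $(\log_2A)/12$ bits of memory.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:neural}}\label{sec:neural}

After defining the SPN, we proceed in three steps. Lemma \ref{lem:joint} gives a joint policy with zero cost. Lemma \ref{lem:forced} isolates a decision about two servers that every policy must get right to avoid a cost. Lemma \ref{lem:osc} shows that a step-independent policy with few oscillations gets it wrong with constant probability.

\paragraph{The network.}
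There are six \emph{lines} $\ell=(i,v)$, where $i\in\{1,2\}$ is the \emph{side} and $v\in\{1,2,3\}$. Each line has five item classes $\ty A_\ell,\ty B_\ell,\ty C_\ell,\ty D_\ell,\ty E_\ell$. There are also nine \emph{order} classes $\ty O_e$, with $e=(e_1,e_2)\in\{1,2,3\}^2$. The service types are listed below.

\begin{center}
\begin{tabular}{llcll}
\hline
Type & Item moved & Duration & May be followed by & Initial servers\\
\hline
$\ty{gate}_{i,e}$ & $\ty O_e\to\ty B_{(i,e_i)}$ & 1 & $\ty{gate}_{i,e}$ & $1$\\
$\ty{bring}_\ell$ & $\ty B_\ell\to\ty C_\ell$ & 1 & $\ty{back}_\ell$ & $0$\\
$\ty{back}_\ell$ & none & 1 & any $\ty{setup}_{\ell'}$ on the other side & $0$\\
$\ty{setup}_\ell$ & none & 1 & $\ty{pick}_\ell$ & $0$\\
$\ty{pick}_\ell$ & $\ty D_\ell\to$ exit & 1 & $\ty{rest}$ & $0$\\
$\ty{rest}$ & none & 1 & any $\ty{bring}_\ell$ & $90$\\
$\ty{unload}_\ell$ & $\ty A_\ell\to\ty C_\ell$ & 2 & $\ty{unload}_\ell$ & $8N$\\
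$\ty{convey}_\ell$ & $\ty C_\ell\to\ty D_\ell$ & 2 & $\ty{convey}_\ell$ & $8N+6$\\
$\ty{delay}_\ell$ & $\ty D_\ell\to\ty E_\ell$ & 1 & $\ty{delay}_\ell$ & $2N$\\
$\ty{first}_\ell$ & $\ty D_\ell\to$ exit & 1 & $\ty{second}_\ell$ & $0$\\
$\ty{second}_\ell$ & $\ty E_\ell\to$ exit & 1 & $\ty{first}_\ell$ & $4N$\\
\hline
\end{tabular}
\end{center}

The system starts empty and idle, with the label counts in the last column. Thus $K=18+90+6(22N+6)$. We call the labels with a positive initial count \emph{home labels}. The 90 servers that start at $\ty{rest}$ are \emph{couriers}. The servers that alternate between $\ty{first}_\ell$ and $\ty{second}_\ell$ are \emph{packers}.

All $r_j$ are zero. The cost $-r_H(s^+)$ is the number of waiting items plus the number of idle servers whose label is not a home label.

In each period a random set of the classes $\ty O_e$ and $\ty A_\ell$ is \emph{active}. An active class $\ty O_e$ receives two items. An active class $\ty A_\ell$ receives $4X_\ell$ items, where the $X_\ell$ are independent and uniform on $[N]$. We set $X_\ell=0$ if $\ty A_\ell$ is not active. The law of the active set does not depend on $N$, and we require two things of it:
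\begin{itemize}
\item With probability $p_0>0$, no class is active.
\item For each $e$, with probability $p_1/9>0$, the active classes are $\ty O_e$ and all six $\ty A_\ell$. We call this a \emph{full delivery}.
\end{itemize}
We prove the theorem with $\delta=p_1p_0^{10}/12$. Activating the classes independently, each with probability $1/2$, is allowed and gives a very small $\delta$. Taking $p_0=10/11$ and $p_1=1/11$ gives $\delta>1/350$. The item cap is any number that is at least $2K$.

Informally, packers remove items in pairs, and an order adds one unpaired item to a line on each side. The courier that brings an item to one side must remove the unpaired item on the other side.

\begin{lemma}\label{lem:joint}
Write $u(j)=n_{j,\infty}$ for the idle counts at the start of a period. A joint policy can start $\theta(j)$ services of each type $j$ in every period, where
\begin{align*}
\theta(\ty{gate}_{i,e})&=z_{\ty O_e}/2, &
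\theta(\ty{unload}_\ell)&=z_{\ty A_\ell}-n_{\ty{unload}_\ell,1},\\
\theta(\ty{bring}_\ell)&=z_{\ty B_\ell}, &
\theta(\ty{convey}_\ell)&=z_{\ty C_\ell}-n_{\ty{convey}_\ell,1},\\
\theta(\ty{back}_\ell)&=u(\ty{bring}_\ell), &
\theta(\ty{first}_\ell)&=\theta(\ty{delay}_\ell)=\big(z_{\ty D_\ell}-u(\ty{setup}_\ell)\big)/2,\\
\theta(\ty{setup}_\ell)&=u(\ty{back}_\ell), &
\theta(\ty{second}_\ell)&=z_{\ty E_\ell},\\
\theta(\ty{pick}_\ell)&=u(\ty{setup}_\ell), &
\theta(\ty{rest})&=\textstyle\sum_\ell u(\ty{pick}_\ell).
\end{align*}
Every policy that does so has zero cost. One such policy is computed by a ReLU network with one hidden layer that does not depend on $N$.
\end{lemma}

\begin{proof}
Follow the items that arrive in period $t$. Let $\nu\le9$ order classes be active. For $\ell=(i,v)$, let $x_\ell\le3$ be the number of them with $e_i=v$. On each side, the $x_\ell$ sum to $\nu$. The rule starts the following services for these items:
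\begin{itemize}
\item in period $t$, both gates of each active order, and $4X_\ell$ services $\ty{unload}_\ell$;
\item in period $t+1$, $x_\ell$ services $\ty{bring}_\ell$;
\item in period $t+2$, $x_\ell$ services $\ty{back}_\ell$ and $4X_\ell+x_\ell$ services $\ty{convey}_\ell$;
\item in period $t+3$, $x_\ell$ services $\ty{setup}_\ell$, which is possible because $\nu$ couriers come back from each side;
\item in period $t+4$, $x_\ell$ services $\ty{pick}_\ell$, and $2X_\ell$ services each of $\ty{first}_\ell$ and $\ty{delay}_\ell$;
\item in period $t+5$, $2\nu$ services $\ty{rest}$ and $2X_\ell$ services $\ty{second}_\ell$.
\end{itemize}
At any time, at most $5\cdot18$ couriers are in use. On each line, at most $2\cdot4N$ servers unload, $2(4N+3)$ convey, $2N$ delay and $2\cdot2N$ pack. Hence the pools suffice. Each item stays for at most six periods and $7(18+24N)<2K$, so the cap never binds. No item waits, and servers are idle only at home labels. The cost is zero, and therefore $R^*=0$.

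All entries of the schedule except the setups are linear in the state. The setup entries can be chosen as a fixed function of $(u(\ty{back}_\ell))_\ell\in\{0,1,2,3\}^6$. One hidden layer computes this function, by reading its argument as an integer in base four and interpolating linearly. The same layer can copy the state, which is nonnegative.
\end{proof}

Call a period $t\ge7$ \emph{isolated} if it has a full delivery and no class is active in the five periods before it or the five periods after it. This has probability $p_1p_0^{10}$. Given that $t$ is isolated, its order $e$ and its vector $X\in[N]^6$ are independent and uniform. The \emph{window} of $t$ consists of the periods $t-6,\dots,t+5$. Write $\mathbf 1_\ell$ for the unit vector of line $\ell$, and put
\[
Z=4X+\mathbf 1_{(1,e_1)}+\mathbf 1_{(2,e_2)}.
\]

\begin{lemma}\label{lem:forced}
Suppose that $t$ is isolated and that no cost is incurred in its window. Then period $t+3$ starts in the following state $s(e,X)$. Each line $\ell$ has $Z_\ell$ items in $\ty{convey}_\ell$ services of age one, and there are no other items. Two couriers are idle with labels $\ty{back}_{(1,e_1)}$ and $\ty{back}_{(2,e_2)}$. All remaining servers are idle at home labels. Moreover, the services started in period $t+3$ are exactly $\ty{setup}_{(1,e_1)}$ and $\ty{setup}_{(2,e_2)}$.
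\end{lemma}

\begin{proof}
No item waits, and every route takes at most six periods. So all items present in period $t-6$ have left before period $t$. For these items, no $\ty{bring}$ service starts after period $t-5$, and no $\ty{first}$ service starts after period $t-2$. A server is never left idle away from home. Hence period $t$ starts with all servers idle at home labels and with only the new items present.

The two items of class $\ty O_e$ must use the two gates of $e$ in period $t$, and the other items must start unloading. The services of periods $t+1$ and $t+2$ are forced in the same way. This gives $s(e,X)$.

Every type that can follow a home label needs an item, and no item is waiting in $s(e,X)$. So only the two couriers can start services in period $t+3$. Each must start a setup, followed by the corresponding pick in period $t+4$.

In period $t+4$, each of the $Z_\ell$ items of line $\ell$ must enter $\ty{pick}_\ell$, $\ty{first}_\ell$ or $\ty{delay}_\ell$. In period $t+5$, every delayed item and every packer labeled $\ty{first}_\ell$ must enter $\ty{second}_\ell$. The numbers of $\ty{first}_\ell$ and $\ty{delay}_\ell$ services are therefore equal, and the number of picks on line $\ell$ has the parity of $Z_\ell$. There are two picks, and the only lines with $Z_\ell$ odd are $(1,e_1)$ and $(2,e_2)$.
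\end{proof}

Consider a step-independent score policy and any three atomic actions. Let $f_v(s)$ be the probability that the policy would choose the $v$-th of them if only these three were offered. This is defined for real vectors $s$, and $f_1+f_2+f_3=1$. We say that the policy has \emph{oscillation at most $P$} if every set $\{f_v>\eta\}$, with $0<\eta<1$, meets every straight line in a union of at most $P$ intervals.

\begin{lemma}\label{lem:osc}
A step-independent score policy $\tilde\pi$ with oscillation at most $P$ satisfies
\[
R(\tilde\pi)\le-\frac{p_1p_0^{10}}2\Big(\frac13-\frac{4P}N\Big).
\]
\end{lemma}

\begin{proof}
Run $\tilde\pi$ for one period from $s(e,X)$, with $e$ and $X$ independent and uniform. Call the run \emph{successful} if it starts the two setups of Lemma \ref{lem:forced}. Fix a side $i$, let $i'$ be the other side, and condition on $e_{i'}$. We bound the probability of a successful run in which the setup on side $i$ is started second.

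In such a run, the courier labeled $\ty{back}_{(i,e_i)}$ moves first and starts $\ty{setup}_{(i',e_{i'})}$. Its label disappears from the state. The remaining courier has label $\ty{back}_{(i',e_{i'})}$. The resulting state is therefore given by an affine function of $Z$, and this function does not depend on $e_i$.

The feasible actions in this state are the pass and the three setups $\ty{setup}_{(i,v)}$. Write $f_v(Z)$ for the probabilities associated with these three setups. A pass changes neither the state nor the decision rule. Hence the probability that the remaining courier eventually starts $\ty{setup}_{(i,v)}$ is at most $f_v(Z)$. The probability that we are bounding is thus at most $\mathbb E f_{e_i}(Z)$.

Let $Z^0=4X+\mathbf 1_{(i',e_{i'})}$, so that $Z=Z^0+\mathbf 1_{(i,e_i)}$. Since $Z^0$ is independent of $e_i$, we have $\mathbb E f_{e_i}(Z^0)=1/3$. Next condition on $e_i=v$ and on all coordinates of $X$ other than $X_{(i,v)}$. Let $\phi$ be $f_v$ as a function of the coordinate $(i,v)$ alone. The conditional expectation of $|f_v(Z)-f_v(Z^0)|$ is
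\[
\frac1N\sum_{x=1}^N|\phi(4x+1)-\phi(4x)|
=\frac1N\int_0^1\#\big\{x\in[N]:\text{exactly one of }\phi(4x),\phi(4x+1)\text{ exceeds }\eta\big\}\,d\eta.
\]
The segments $[4x,4x+1]$ are disjoint, and each counted segment contains a boundary point of $\{\phi>\eta\}$. There are at most $2P$ such points. Therefore $\mathbb E f_{e_i}(Z)\le1/3+2P/N$. Summing over the two sides, the run is successful with probability at most $2/3+4P/N$.

The randomness used by the policy in period $t+3$ is independent of the arrivals. By Lemma \ref{lem:forced}, given that $t$ is isolated, its window has cost at least one with probability at least $1/3-4P/N$. Isolated periods are at least six periods apart, so each period lies in at most two of their windows. Averaging over $t$ proves the bound.
\end{proof}

Lemma \ref{lem:osc} gives $R(\tilde\pi)\le-\delta$ whenever $P\le N/24$. It remains to bound $P$.

For part (ii), restrict a ReLU network to a straight line. On an interval where the earlier layers are affine, each unit of layer $l$ adds at most one breakpoint. So the line splits into at most $\prod_l(W_l+1)$ intervals on which all scores are affine. On each of them, $\{f_v>\eta\}$ is an interval or is empty. For softmax, this holds because $1/f_v$ is a sum of exponentials of affine functions and hence is convex. For argmax, the set is defined by affine inequalities. Thus we can take $P=\prod_l(W_l+1)$.

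For part (iv), give undefined operations the value zero. The subsets of $\mathbb R$ in the definition of oscillation then form finitely many families definable in $(\mathbb R,+,\cdot,<,\exp)$. Their parameters are the weights, the line and $\eta$. This structure is o-minimal \cite{Wilkie}. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components \cite[Chapter 3]{vdD}. So $P$ is bounded by a constant that depends only on the architecture.

Lemma \ref{lem:joint} gives the joint policy of part (i). Appendix \ref{app:policies} constructs the atomic policies of parts (i) and (iii), which completes the proof.

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

We now spread a solution of a search problem over the labels of all $K$ servers. Lemma \ref{lem:network} gives an SPN that rewards a policy for writing down a solution. Lemma \ref{lem:erasure} shows that the labels are of little use to an atomic policy, whatever order it chooses.

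A \emph{search problem} is a pair $(G,V)$ of polynomial-time algorithms. Given $1^m$ and random bits, $G$ outputs an instance $y$ of fixed length $\poly(m)$ and a solution $x\in\{0,1\}^m$ with $V(y,x)=1$.

Fix an integer $c\ge2$ and a multiple $K$ of $c$. Put
\[
d=\lceil\log_2K\rceil,\qquad q=2^d,\qquad m=Kd,\qquad u=K/c.
\]
Let $\mathbb F$ be the field with $2^{cd}\ge K$ elements, and identify $\{0,1\}^m$ with $\mathbb F^u$. Let $M$ be a $u\times K$ Vandermonde matrix over $\mathbb F$ with distinct nodes. A \emph{sharing} of $x$ is a uniformly random $w\in\mathbb F^K$ with $Mw=x$. Any $u$ columns of $M$ are linearly independent, so any values of $K-u$ coordinates extend in exactly one way to a solution of $Mw=x$. Consequently, for every $x$ and every fixed $U\subseteq[K]$ with $|U|=u$,
\begin{equation}\label{eq:uniform}
(w_i)_{i\notin U}\text{ is uniform on }\mathbb F^{K-u}.
\end{equation}

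\begin{lemma}\label{lem:network}
For a fixed search problem and a fixed $c$, one can construct in time $\poly(K)$ an SPN with $K$ servers, a linear holding cost, $R^*=1$, and the following properties.
\begin{enumerate}
\item[(a)] There are \emph{hand-off states} $s(y,w)$, computable in polynomial time from $y$ and $w\in\mathbb F^K$. In $s(y,w)$, the item counts encode $y$ and depend on nothing else. Each server $i$ is idle, with a label that records $i$ and $w_i$. It can start any of $q$ types $\ty{out}_{i,o_i}$, $o_i\in\{0,1\}^d$, which use no item and do not depend on $w_i$. No label in the SPN is compatible with more than $q$ types.
\item[(b)] If all servers are assigned in a hand-off period, call $o=(o_1,\dots,o_K)\in\{0,1\}^m$ the \emph{output}. There is a deterministic polynomial-time step-independent atomic rule for the other periods such that any policy that follows it, and always outputs some $o$ with $V(y,o)=1$, has $R=1$. Under such a policy, hand-off periods can be recognized in polynomial time from each intermediate state.
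\item[(c)] Let $\hat\pi$ be any atomic policy, possibly with memory. Draw $(y,x)$ from $G$, and let $w$ be a sharing of $x$. Let $\alpha(\hat\pi)$ be the probability that $\hat\pi$, run for one period from $s(y,w)$, produces an output with $V(y,o)=1$. Then $R(\hat\pi)\le\alpha(\hat\pi)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:network}. By (a), $A=(q+1)^K$. Since $q\ge K$,
\begin{equation}\label{eq:A}
2^m\le A\le3\cdot2^m.
\end{equation}
Also $K\le J\le\poly(K)$, so $A=J^{\Theta(K)}$.

\begin{lemma}\label{lem:erasure}
Let $K$ be large in terms of $c$. Let $\hat\pi$ be an atomic policy of size $S$ with at most $(\log_2A)/c$ bits of memory. There is a randomized circuit $\mathrm{Sim}$ of size $S\cdot\poly(K)$, whose only input is $y$, with the following property. For all $y$, $x$ and $\mathcal O\subseteq\{0,1\}^m$, if $w$ is a sharing of $x$, then
\[
\Pr\big[\hat\pi\text{ produces an output in }\mathcal O\text{ from }s(y,w)\big]\le2^{3m/c}\,\Pr[\mathrm{Sim}(y)\in\mathcal O].
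\]
\end{lemma}

\begin{proof}
A run that produces an output has a step at which it assigns its $u$-th server. Its \emph{checkpoint} $\gamma$ consists of the index of that step, the set $U$ of assigned servers, their choices $(o_i)_{i\in U}$, and the memory after that step. By \eqref{eq:A}, a checkpoint can be written with at most
\[
d+K+ud+(m/c+1)
\]
bits. We have $ud=m/c$ and $d+K=o(m)$, so this is at most $3m/c$ for large $K$.

By Lemma \ref{lem:network}(a), the state at the checkpoint is determined by $y$, $\gamma$ and $(w_i)_{i\notin U}$. Let $\phi_\gamma((w_i)_{i\notin U})$ be the probability that $\hat\pi$, resumed from this state with the step index and memory in $\gamma$, produces an output in $\mathcal O$. The probability in the lemma equals
\[
\sum_\gamma\mathbb E_w\Big[\Pr[\text{the checkpoint is }\gamma\mid w]\cdot\phi_\gamma\big((w_i)_{i\notin U}\big)\Big]
\le\sum_\gamma\mathbb E_w\,\phi_\gamma\big((w_i)_{i\notin U}\big).
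\]
In each term on the right, $U$ is fixed. By \eqref{eq:uniform}, the argument of $\phi_\gamma$ is uniform.

The circuit $\mathrm{Sim}$ draws a uniform string of $3m/c$ bits and gives up unless the string encodes a checkpoint. It then draws the values $w_i$, $i\notin U$, uniformly and resumes $\hat\pi$. It produces an output in $\mathcal O$ with probability at least $2^{-3m/c}$ times the last sum. It evaluates $\hat\pi$ at most $K$ times.
\end{proof}

We now prove Theorem \ref{thm:exact}. Choose $g$ with $\sigma_g>\sigma^*-\varepsilon/2$ and an integer $c>\max\{2,6/\varepsilon\}$. Let $V(y,x)=1$ if $y$ encodes a circuit with $m$ inputs and at most $m^g$ gates that accepts $x$. The sampler $G$ draws $y$ and $x$ uniformly, and replaces them by a fixed accepted pair if $V(y,x)=0$. Every accepted pair then has positive probability. Take the SPNs of Lemma \ref{lem:network}.

For part (i), use the rule of Lemma \ref{lem:network}(b), and output $o=Mw$ in hand-off states. This defines an optimal joint policy of polynomial size. An atomic policy can do the same by storing $Mw$ at its first step, which takes $m\le\log_2A$ bits.

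For part (ii), assign the servers in increasing order during a hand-off period. Give server $i$ the least $o_i$ such that $(o_1,\dots,o_i)$ extends to a satisfying assignment of $y$. The instance and the earlier choices can be read from the current state, so this policy is step-independent and needs no memory. Each step makes $q$ satisfiability tests on circuits with at most $m^{g+1}$ gates. The size is at most $2^{(\sigma^*+\varepsilon/2)m}\poly(K)\le A^{\sigma^*+\varepsilon}$ for large $K$.

For part (iii), we may assume that $\sigma^*>\varepsilon$. Suppose that for all large $K$ some optimal atomic policy $\hat\pi$ with the allowed memory has size less than $A^{\sigma^*-\varepsilon}$. Lemma \ref{lem:network}(c) gives $\alpha(\hat\pi)=1$. So $\hat\pi$ outputs a satisfying assignment with probability one for every accepted pair $(y,x)$. By Lemma \ref{lem:erasure}, for every satisfiable $y$, the circuit $\mathrm{Sim}$ finds a satisfying assignment with probability at least $2^{-3m/c}$.

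Run $\mathrm{Sim}$ independently $(|y|+1)2^{3m/c}$ times, and check each output with $V$. This never accepts an unsatisfiable $y$, and it rejects a satisfiable $y$ with probability less than $2^{-|y|}$. By a union bound, one choice of the random bits is correct for all $y$, as in \cite{Adleman}. We obtain deterministic satisfiability circuits of size
\[
2^{(\sigma^*-\varepsilon+3/c+o(1))m}.
\]
Consecutive values of $m=K\lceil\log_2K\rceil$ have ratio tending to one, so adding unused inputs extends this bound to all large input lengths. Hence $\sigma_g\le\sigma^*-\varepsilon+3/c<\sigma^*-\varepsilon/2$, contrary to the choice of $g$.

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

One-way functions imply universal one-way hash functions \cite{NY,Rompel}. We use the following consequence. There is a polynomial-time family $F_\kappa:\{0,1\}^m\to\{0,1\}^{\lfloor m/2\rfloor}$, with keys $\kappa$ sampled in polynomial time, that is second-preimage resistant. That is, any family of randomized polynomial-size circuits, given $\kappa$ and an independent uniform $x$, finds $x'\ne x$ with $F_\kappa(x')=F_\kappa(x)$ with probability at most $m^{-\omega(1)}$.

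Let $G$ draw $\kappa$ and a uniform $x$, and set $y=(\kappa,F_\kappa(x))$. Let $V((\kappa,\xi),o)=1$ if $F_\kappa(o)=\xi$. Apply Lemma \ref{lem:network} with $c=12$. Part (i) of Theorem \ref{thm:exact} follows as before. The policy in the proof of part (ii), with exhaustive search for the extension tests, is an optimal step-independent policy.

Let $\hat\pi$ have polynomial size and the allowed memory, and let $o$ be its output in the experiment that defines $\alpha(\hat\pi)$. A polynomial-size circuit can run this experiment given $(\kappa,x)$. Therefore
\[
\Pr[V(y,o)=1\text{ and }o\ne x]\le m^{-\omega(1)}.
\]
For the event $o=x$, apply Lemma \ref{lem:erasure} with $\mathcal O=\{x\}$ and average:
\begin{align*}
\Pr[o=x]&\le2^{m/4}\,2^{-m}\,\mathbb E_\kappa\sum_x\Pr[\mathrm{Sim}(\kappa,F_\kappa(x))=x]\\
&\le2^{-3m/4}\,\mathbb E_\kappa\sum_{\xi\in\{0,1\}^{\lfloor m/2\rfloor}}\sum_x\Pr[\mathrm{Sim}(\kappa,\xi)=x]\le2^{-m/4}.
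\end{align*}
By Lemma \ref{lem:network}(c), $R(\hat\pi)\le\alpha(\hat\pi)\le K^{-\omega(1)}$.

\section{Implications for Atomic-PPO}\label{sec:ppo}

Atomic-PPO \cite{DWZ} trains a step-independent neural policy. Our bounds concern what such a policy can represent, so more data or better optimization cannot remove them. Theorem \ref{thm:neural} depends on the input features: supplying the conveyor counts modulo four removes the difficulty. In the SPNs of Theorem \ref{thm:approx}, and under its assumption, no polynomial-time features of the current state help, because they can be included in the circuit.

A small change to the input does remove the obstruction. Give the policy the $J$ idle counts from the start of the period. Together with the current state, they determine the pre-decision state $s$. For any deterministic joint policy $\pi$, the atomic policy can then list the assignments of $\pi(s)$ in a fixed order. It makes assignment number $1+\sum_jn_{j,0}$, or passes if the list is exhausted. This reproduces $\pi$ with an additive polynomial overhead in circuit size, and for fixed $J$ the number of added inputs does not depend on $K$.

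\section{Concluding remarks}\label{sec:conclusion}

With additive rewards, the labels that an atomic policy erases do not affect the optimal value. We have shown that they can determine how large a policy must be to attain it. For step-independent ReLU policies on our fixed topology, the required width is $\Theta(K^{1/L})$. For general circuits, the required size can nearly equal the number of joint actions if $\sigma^*=1$.

Our SPNs are worst-case constructions, and we make no claim about the applications reviewed in \cite{DWZ}. The gap in Theorem \ref{thm:neural} is an additive constant, so it is compatible with a vanishing loss per server. Theorems \ref{thm:exact} and \ref{thm:approx} use penalties that grow polynomially with $K$. We leave open whether step-dependent atomic policies can require growing size on a fixed topology with a fixed-size optimal joint policy, when all item counts are $O(K)$.

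\appendix

\section{Atomic policies for Theorem \ref{thm:neural}}\label{app:policies}

Both policies start $\theta(j)$ services of each type $j$ in every period, so both are optimal by Lemma \ref{lem:joint}. We use two observations.

First, every target $\theta(j)$ other than a setup target is a fixed linear function of each intermediate state. Indeed, the counts $z_i$ and $n_{j,1}$ do not change within a period, and throughout the period
\begin{gather*}
u(\ty{bring}_\ell)=n_{\ty{bring}_\ell,\infty}+n_{\ty{back}_\ell,0},\qquad
u(\ty{setup}_\ell)=n_{\ty{setup}_\ell,\infty}+n_{\ty{pick}_\ell,0},\\
\sum_\ell u(\ty{pick}_\ell)=\sum_\ell n_{\ty{pick}_\ell,\infty}+n_{\ty{rest},0}.
\end{gather*}

Second, suppose that no type has exceeded its target and that $n_{j,0}<\theta(j)$. Then some atomic action that starts type $j$ is feasible. The required item is available because the targets are jointly feasible. A server is available for the same reason, since the compatibility graph between labels and types is a disjoint union of complete bipartite graphs.

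\begin{proof}[Proof of part (iii)]
The proof of Lemma \ref{lem:joint} shows that $n_{\ty{convey}_\ell,1}=4X_\ell+x_\ell$ in the period in which $\theta(\ty{setup}_\ell)=x_\ell\le3$. Hence
\[
\theta(\ty{setup}_\ell)=n_{\ty{convey}_\ell,1}\bmod4.
\]
Let $b=\lceil(N+1)^{1/L}\rceil$, so that $n_{\ty{convey}_\ell,1}<4b^L$. For integers $0\le y<bQ$,
\[
y\bmod Q=y-Q\sum_{h=1}^{b-1}\big[(y-hQ+1)^+-(y-hQ)^+\big].
\]
This takes one hidden layer with $2b-1$ units. Apply it with $Q=4b^{L-1},4b^{L-2},\dots,4$ in turn, for all six lines, and copy the state through each layer. The width is at most $12b+O(1)=O(K^{1/L})$, and every target is a linear function of the last hidden layer.

Give the pass the score $0$, and give each action that starts type $j$ the score $\theta(j)-n_{j,0}-1/2$. By the second observation, the argmax policy starts services until all targets are met, and then passes.
\end{proof}

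\begin{proof}[Proof of the step-dependent statement in part (i)]
Reserve the steps $k\le18$ for setups. At such a step, let $v=\lceil k/6\rceil$. Let $v'$ be the least index for which a courier labeled $\ty{back}_{(2,v')}$ is idle, if there is one.
\begin{itemize}
\item If $k$ is odd and a courier labeled $\ty{back}_{(1,v)}$ is idle, start $\ty{setup}_{(2,v')}$ on it.
\item If $k$ is even and more setups have been started on side 2 than on side 1 in this period, start $\ty{setup}_{(1,v)}$ on a courier labeled $\ty{back}_{(2,v')}$.
\item Otherwise, pass.
\end{itemize}
Before each odd step, the two sides have equally many idle couriers with a $\ty{back}$ label, so $v'$ exists whenever it is needed. Each pair of steps either does nothing, or removes the labels of two lines and starts setups for the same two lines. Since $x_\ell\le3$, all setup targets are met after step 18.

At later steps, choose the first type other than a setup with $n_{j,0}<\theta(j)$, and start it from the first compatible label that has an idle server. Pass if there is no such type. At least $6(4N+3)>18$ conveyor servers start no service in any given period, so there are enough steps.

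The action is determined by a fixed finite list of tests $y\ge1$, where each $y$ is an affine form in $(k,z,n)$ with integer coefficients independent of $N$. A first hidden layer computes each test as $y^+-(y-1)^+$. A second layer has one unit for each pattern of outcomes. The output layer gives score one to the chosen action and zero to the others.
\end{proof}

\section{Proof of Lemma \ref{lem:network}}\label{app:network}

\paragraph{Items and programs.}
There are no exogenous arrivals. The items are a \emph{baton} with classes $1,\dots,K+1$, two \emph{flags} with one class each, and polynomially many \emph{cells}. Each cell is one item with two classes of its own, and so stores one bit.

Every server has its own service types. They implement a cyclic program of $T=\poly(K)$ steps acting on a register of $cd$ bits. An instruction does one of three things: it uses no item; it moves the baton or a flag between specified classes; or it reads a specified cell and updates the cell and the register as a function of their contents.

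A service type records the server, the step, the register before the step, and the bit read, if any. A type that reads the bit $\beta$ takes the cell from its class $\beta$ and routes it to the class of the new bit. A type may be followed by exactly those types of the same server that have the next step and the resulting register. Thus, when the item of an instruction is available, exactly one type is feasible. Apart from the tosses and the hand-off described below, all types have this form and last one period. Unspecified steps use no item and keep the register. We discard types that no compatible sequence reaches from the initial labels.

\paragraph{Random bits.}
A \emph{toss} occupies three steps $h,h+1,h+2$. At step $h$, server 2 starts a type that uses no item and lasts one or two periods with equal probability. Two types may follow it:
\begin{itemize}
\item The \emph{early} type uses flag 1 and counts as step $h+1$. It is followed by a step $h+2$ that uses no item and sets the register to $0$.
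\item The \emph{late} type uses flag 2, counts as step $h+2$, and sets the register to $1$.
\end{itemize}
These types last one period. Server 1 uses flag 2 at step $h+1$ and flag 1 at step $h+2$. Each flag returns to its own class after use.

Suppose that both servers start step $h$ together and neither is left idle. Then server 2 must take the early type after a one-period toss, and the late type after a two-period toss. So both servers reach step $h+3$ together, and the register of server 2 holds the outcome.

\paragraph{The cycle.}
The programs have four stages.
\begin{enumerate}
\item \emph{Synchronization.} At step $i\le K$, server $i$ moves the baton from class $i$ to class $i+1$. At step $K+1$, server 1 returns it to class 1.
\item \emph{Preparation.} Server 2 sets all cells to zero and stores the outcomes of polynomially many tosses. From these it computes a sample $(y,x)$ of $G$ and a sharing $w$ of $x$. It evaluates each Boolean gate by reading two cells and writing a third. The servers then take turns to read their values $w_i$ into their registers. Server 2, keeping its register, sets to zero every cell except those that hold $y$. Finally, all servers perform one step without an item.
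\item \emph{Hand-off.} At a single step $h^*$, server $i$ starts one of the types $\ty{out}_{i,o_i}$. Each lasts one period, may follow every type of server $i$ with step $h^*-1$, and sets the register to $o_i$.
\item \emph{Verification.} The servers take turns to write their values $o_i$ to cells. Server 2 computes $V(y,o)$ into a cell and then reads that cell. The types that read $0$ at this step are the \emph{reject} types. At step $T$, all registers are cleared.
\end{enumerate}
Initially, all cells are zero, the baton is in class 1, and every server is idle with a label of step $T$.

Every type of server 1 has reward $1$, each reject type has reward $-2T$, and all other types have reward $0$. The holding term is $r_H(s^+)=-2T\sum_jn_{j,\infty}$. A \emph{fault} is a period in which a server is left idle or a reject type starts. A period earns $1$ if it is not a fault, and at most $1-2T$ if it is.

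\begin{proof}[Proof of (a) and (b)]
Let $s(y,w)$ be the following state. The baton is in class 1, the cells reserved for $y$ hold $y$, and all other cells are zero. Each server $i$ is idle with the label of step $h^*-1$ and register $w_i$. This is the state reached at the end of the preparation stage. Labels of step $h^*-1$ have $q$ compatible types, and all other labels have at most $2\le q$. This proves (a).

Outside the hand-off, use the following rule: give the idle server of least index its only feasible type, and pass if no server is idle. During a toss, server 1 takes its flag first, so server 2 also has only one feasible type. Under this rule all servers advance together, and the current step can be read from the label or the service of server 1. If every output is accepted, there are no faults and $R=1$. No period earns more than $1$, so $R^*=1$.
\end{proof}

\begin{proof}[Proof of (c)]
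Attach an independent fair bit to each period, and let it determine the duration of a toss started in that period. Consider any block of $2T$ consecutive periods. Let $t_0$ be the first of its initial $T$ periods that begins with server 1 idle with a label of step $T$. If there is no such period, then server 1 has been left idle, and the block contains a fault.

Suppose that the block has no fault. Then server 1 starts step 1 in period $t_0$ and step $K+1$ in period $t_0+K$. In the $K-1$ periods between these, the baton must move from class 2 to class $K+1$, and each move takes one period. So each server $i$ starts step $i$ in period $t_0+i-1$. From then on the servers advance together, and the cycle ends inside the block.

The preparation stage overwrites all cells, and its tosses record the bits attached to the corresponding periods. Let $(y,x,w)$ be the triple computed from those bits. Period $t_0+h^*-1$ then starts in $s(y,w)$. Since there is no fault, the policy assigns every server in that period, and its output satisfies $V(y,o)=1$.

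Whether a given period is $t_0$ is determined by the history at the start of that period. Conditional on this history, the bits attached to later periods and the random bits of the policy in period $t_0+h^*-1$ are independent and uniform. These bits define the experiment of part (c) whether or not a fault occurs, and the block can be free of faults only if that experiment succeeds. The block therefore contains a fault with probability at least $1-\alpha(\hat\pi)$. Its expected reward is at most
\[
2T-2T\big(1-\alpha(\hat\pi)\big)=2T\alpha(\hat\pi).
\]
Averaging over disjoint blocks gives $R(\hat\pi)\le\alpha(\hat\pi)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DWZ} J.~Dai, M.~Wu and Z.~Zhang. Optimal batched scheduling of stochastic processing networks using atomic action decomposition. arXiv:2510.06033, 2025.

\bibitem{FGD} J.~Feng, M.~Gluzman and J.~G. Dai. Scalable deep reinforcement learning for ride-hailing. \emph{IEEE Control Systems Letters}, 5(6), 2021.

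\bibitem{Bertsekas} D.~Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.

\bibitem{MH} S.~J. Majeed and M.~Hutter. Exact reduction of huge action spaces in general reinforcement learning. arXiv:2012.10200, 2020.

\bibitem{Ye} J.~Ye, C.~Li, J.~Wang and C.~Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2022.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2), 1999.

\bibitem{Liberatore} P.~Liberatore. On polynomial sized MDP succinct policies. \emph{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{Dong} K.~Dong, Y.~Luo, T.~Yu, C.~Finn and T.~Ma. On the expressivity of neural networks for deep reinforcement learning. In \emph{ICML}, 2020.

\bibitem{ZHR} H.~Zhu, B.~Huang and S.~Russell. On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706, 2023.

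\bibitem{FZ} G.~Feng and H.~Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248, 2023.

\bibitem{Ghugare} R.~Ghugare, M.~Bortkiewicz, A.~Ziarko and B.~Eysenbach. On the role of computation in reinforcement learning. arXiv:2602.05999, 2026.

\bibitem{Montanari} A.~Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 9(2), 2015.

\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{MS} A.~Macintyre and E.~D. Sontag. Finiteness results for sigmoidal ``neural'' networks. In \emph{STOC}, 1993.

\bibitem{OW} L.~H. Ozarow and A.~D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Laboratories Technical Journal}, 63(10), 1984.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.

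\bibitem{ADW} J.~Alwen, Y.~Dodis and D.~Wichs. Leakage-resilient public-key cryptography in the bounded-retrieval model. In \emph{CRYPTO}, 2009.

\bibitem{KV} J.~Katz and V.~Vaikuntanathan. Signature schemes with bounded leakage resilience. In \emph{ASIACRYPT}, 2009.

\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams and R.~Williams. Simulating branching programs with edit distance and friends. In \emph{STOC}, 2016.

\bibitem{Kundu} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue and M.~Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9(4), 1996.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

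\bibitem{Adleman} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.

\bibitem{NY} M.~Naor and M.~Yung. Universal one-way hash functions and their cryptographic applications. In \emph{STOC}, 1989.

\bibitem{Rompel} J.~Rompel. One-way functions are necessary and sufficient for secure signatures. In \emph{STOC}, 1990.

\end{thebibliography}

\end{document}
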